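# Leave-One-Out Returns Are Almost Fresh Data: Portfolio Shrinkage at the Parametric Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal portfolio shrinkage combines Ridge portfolios by treating their leave-one-out (LOO) returns as if they had been earned out of sample. We justify this practice in a strong form. For any collection of penalized Markowitz portfolios, and in any norm, the error of the LOO moments is no larger than the error on $T$ new observations, up to logarithmic factors and a term of order $1/T$. We assume i.i.d. returns, moment bounds and a floor on the penalties. The number of assets and their factor structure are unrestricted. With light tails, it follows that a LOO-weighted Ridge mixture comes within $\mathrm{polylog}(T)/T$ of the best mixture chosen with hindsight, on an arbitrarily fine grid. No rule can improve on $1/T$, while every rule that selects one penalty or a number of principal components can lose $T^{-1/2}$.

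## 1 Introduction

An investor with many assets and few observations must shrink her portfolio, and she must learn how to shrink it from the same short sample. The universal portfolio shrinkage approximator (UPSA) of (Kelly et al., 2024) does this by solving a second Markowitz problem, whose assets are Ridge portfolios and whose data are their LOO returns. Its constrained version, CUPSA, uses nonnegative normalized weights. Empirically, CUPSA beats unconstrained UPSA, the cross-validated Ridge portfolio, and portfolios restricted to a few principal components (PCs).

The premise is that LOO returns can stand in for out-of-sample (OOS) returns. This is not obvious, because every observation serves as test data once and as training data $T-1$ times. Footnote 13 of (Kelly et al., 2024) leaves even the consistency of the LOO utility open.

Consistency would also be too weak an answer. Stability arguments bound the LOO error by $T^{-1/2}$. A strategy with a squared Sharpe ratio of that size has a $t$-statistic of $T^{1/4}$, yet such a guarantee allows all of its value to be lost. With fresh data, combining a few funds would cost only $1/T$. The question is therefore *whether LOO returns are as informative as fresh data*.

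We show that they are, up to logarithms. There are three main results.

1. **A fresh-sample principle** (Theorem 2). Any mean-square bound on the estimation error of fund moments from new data transfers to the LOO moments. The funds may use arbitrary, non-commuting penalty matrices.
2. **Fast rates without sample splitting** (Corollary 4 and Theorem 5). With light tails, and up to logarithms, matching the best of $L$ funds costs $1/T$, and matching their best mixture costs $L/T$. Matching the best mixture of a whole continuum of Ridge portfolios again costs only $1/T$. The benchmark knows both the true distribution and the realized sample.
3. **Limits to selection** (Theorem 7). Choosing one Ridge penalty or one degree of PC-sparsity costs $T^{-1/2}$ in the worst case, however the choice is made.

The argument has two main ingredients. First, a shrunk portfolio is almost a polynomial of polylogarithmic degree in the observations, however ill-conditioned the market is. Second, for such polynomials, a LOO sum is the derivative at zero of an averaged hold-out sum with respect to the held-out fraction. Markov's inequality for polynomials then bounds the former by the latter.

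## 2 Literature Review

**Cross-validation in high dimensions:** Consistency of LOO for Ridge regression is due to (Hastie et al., 2022) and (Patil et al., 2021), and (Rad et al., 2020) give error bounds for penalized regression. Weighting estimators by cross-validation is the stacking method of (Wolpert, 1992) and (Breiman, 1996). The oracle inequalities of (van der Laan et al., 2007) need large validation folds, so their benchmark is trained on less data.

The closest work is (Lu et al., 2026). They study a linear model with proportional dimension, bounded covariance and eight moments, and prove uniform $T^{-1/2}$ consistency of LOO over polynomial filters. They deduce a $1/T$ regret when the basis is not nearly collinear. Ridge portfolios on a fine grid are extremely collinear, and strong factors make the covariance unbounded. Our bounds allow both. Stability of each fund does not by itself control comparisons between similar funds, as (Bayle et al., 2025) show for the Lasso.

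**Aggregation:** The optimal rates for combining predictors fixed in advance are due to (Tsybakov, 2003). The suboptimality of selection in that setting is well known (Juditsky et al., 2008). For estimators fitted on the same data, (Bellec and Yang, 2019) match the best Ridge estimator at the parametric rate, and (Peng, 2026) obtains optimal rates for affine estimators. Both use Mallows' criterion, which targets fixed-design risk. That risk does not measure OOS utility when $N$ is comparable to $T$.

**Decoupling:** Classical decoupling inequalities (de la Peña, 1992) have constants that grow at least exponentially with the degree. (O'Donnell and Zhao, 2016) obtain polynomial constants for Gaussian and Rademacher polynomials by decoupling only one block of variables. Theorem 1 is an inequality of the latter kind for LOO sums under an arbitrary distribution.

## 3 Ensembles of Shrunk Portfolios

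Excess returns $F_1,\dots,F_T\in\mathbb R^N$ are i.i.d. copies of $F$. Let $\mu=E[F]$, $\Sigma=E[FF']$ and $\|x\|_\Sigma^2=x'\Sigma x$. With $U(R)=R-R^2/2$, the OOS utility of a portfolio $\pi$ is
$$u(\pi)=\mu'\pi-\tfrac12\|\pi\|_\Sigma^2 .$$
Up to an additive constant, $-2u(\pi)$ is the squared Hansen–Jagannathan distance of the stochastic discount factor (SDF) $1-\pi'F$.

Write $S=\frac1T\sum_tF_tF_t'$ and $\bar F=\frac1T\sum_tF_t$. A subscript $-t$ means that observation $t$ is dropped while the divisor $T$ is kept, as in (Kelly et al., 2024).

**Definition 1 (Funds)** *Fix $\sigma\in(0,1]$. For $j=1,\dots,L$, let $P_j$ be a deterministic positive definite matrix, and let $\omega_j=e^{i\vartheta_j}$ with $\cos(\vartheta_j/2)\ge\sigma$. The fund $\pi_j$ is the real or the imaginary part of*
$$\zeta_j=(S+\omega_jP_j)^{-1}\bar F .$$

The case $\omega_j=1$ covers Ridge, shrinkage toward a fixed factor model, and penalties that vary across themes. Complex $\omega_j$ will generate general smooth shrinkage functions. For $w\in\mathbb R^L$, put $\pi(w)=\sum_jw_j\pi_j$ and
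$$u(w)=u(\pi(w)),\qquad \hat u(w)=\frac1T\sum_tU\big(F_t'\pi_{-t}(w)\big).$$
Thus $u(w)$ is random: it is the true utility of the portfolio actually fitted.

**Assumption 1 (Moments)** *There are $q\ge4$, $K\ge1$ and $\kappa\in[1,K^4]$ such that, for all $x$,*
$$\|x'F\|_{L^q}\le K\|x\|_\Sigma,\qquad E(x'F)^4\le\kappa\|x\|_\Sigma^4 .$$

**Assumption 2 (Penalty Floor)** *There is $a\ge1$ such that, for all $j$,*

*(a) $\operatorname{tr}\big(\Sigma(\Sigma+aP_j)^{-1}\big)\le T/(1024\kappa)$;*

*(b) $F'(\Sigma+P_j)^{-1}F\le aT$ almost surely.*

Suppose that asset returns are bounded by $k_0$ and $P_j=zI$. Then Assumption 2 holds with $a=1+1024\kappa\,ck_0^2/z$, where $c=N/T$. The ratio $ck_0^2/z$ is the bound on the overfit in Lemma 3 of (Kelly et al., 2024).

We set
$$M=2Ka\sigma^{-1}\log(LT),\qquad \tau=(LT)^{1/q}.$$
The letter $C$ denotes absolute constants, and $x\lesssim y$ means $x\le M^Cy$. We assume throughout that $T\ge M^C$ for a large enough $C$. For sub-exponential portfolio returns, take $q=\log(LT)$ and $K=O(q)$, so that $\tau=e$. The event $\Omega$, defined in the Appendix, has probability at least $1-T^{-10}$.

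**Remark 1 (Unbounded Returns)** Suppose that (b) holds for all $j$ outside an event of probability $T^{-2}$, and that (a) holds with $4096$ in place of $1024$. Replace $F$ by zero on that event. This alters the sample with probability at most $1/T$. By Cauchy–Schwarz, it changes $\mu'x$ by at most $\|x\|_\Sigma/T$, and $\|x\|_\Sigma^2$ by at most $\sqrt\kappa\|x\|_\Sigma^2/T$. The new law satisfies both assumptions with $(2K,4\kappa,2a)$. Hence the regret bounds below remain valid, with $P(\Omega)\ge1-2/T$. For Gaussian returns, this covers all Ridge penalties $z\ge\operatorname{tr}\Sigma/T$, and all $z>0$ if $N\le T/20000$.

## 4 The Fresh-Sample Principle

### 4.1 From Leave-One-Out to New Data

A function of the sample has *degree* at most $k$ if it is a sum of integrable terms that each involve at most $k$ observations. The first result is not specific to portfolios.

**Theorem 1 (Decoupling)** *Let $X_1,\dots,X_T,X_1^\circ,\dots,X_T^\circ$ be i.i.d. Let $\phi(x;y_1,\dots,y_{T-1})$ be vector-valued, symmetric in $y$, and of degree at most $k$ in $y$. Suppose that $E\phi(X_1;y)=0$ for every $y$. Then, for every even convex function $\Phi$,*
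$$E\,\Phi\Big(\sum_t\phi(X_t;X_{-t})\Big)\le E\,\Phi\Big(2(k+1)^2\sum_t\phi(X_t^\circ;X_{-T})\Big).$$

Given the training sample, the sum on the right has independent terms. To use the theorem, we need funds of low degree. Write $\|x\|_j=|(\Sigma+P_j)^{1/2}x|$.

**Lemma 1 (Shrunk Portfolios Have Low Degree)** *There are symmetric functions $p_j$ of $T-1$ observations, of degree $\lesssim1$, such that for all $j$ and $t$,*
$$\|p_j(F_{-t})-\pi_{j,-t}\|_j\le T^{-10}\ \text{ on }\Omega,\qquad E\big[\|p_j(F_{-t})\|_j^4\,1_{\Omega^c}\big]\le(LT)^{-10}.$$

The polynomials are preconditioned with the unknown $\Sigma$, which is why strong factors do not raise their degree. The investor never computes them.

Let $R_t=(1,F_t'\pi_{1,-t},\dots,F_t'\pi_{L,-t})'$. The matrix $\hat Q=\frac1T\sum_tR_tR_t'$ contains all the inputs of UPSA. Let $Q$ be the true second-moment matrix of $(1,F'\pi_1,\dots,F'\pi_L)$ for a new return $F$, given the sample. Define $Q_{-t}$ in the same way for the funds $\pi_{j,-t}$. Finally, let $\hat Q^\circ$ be the empirical estimate of $Q_{-T}$ from $T$ new observations.

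**Theorem 2 (Fresh-Sample Principle)** *Under Assumptions 1 and 2, every deterministic seminorm $\Psi$ with $\Psi(A)\le\max_{i,j}|A_{ij}|$ satisfies*
$$\big\|\Psi(\hat Q-Q)1_\Omega\big\|_{L^2}\lesssim\big\|\Psi(\hat Q^\circ-Q_{-T})1_\Omega\big\|_{L^2}+\frac1T .$$

The constant does not depend on $\Psi$. We may therefore take a supremum over any family of portfolios, with any deterministic weighting.

### 4.2 Implications for Regret

The useful weighting depends on risk, which is random. The next lemma replaces it by a deterministic number.

**Lemma 2 (Realized Risk Is Reproducible)** *Let $\mathcal W$ contain at most $e^x$ vectors with $|w|_1\le1$, where $x\ge1$. Put $Z_w=\|\pi(w)\|_\Sigma1_\Omega$. Then*
$$\Big\|\max_{w\in\mathcal W}|Z_w-EZ_w|\Big\|_{L^2}\lesssim\tau\sqrt{x/T}.$$

Let $\partial_wu(v)=(1,-v')\,Q\,(0,w')'$ be the derivative of $u$ at $v$ in the direction $w$. It is the OOS pricing error of $\pi(w)$ under the SDF $1-\pi(v)'F$. Its LOO estimate $\partial_w\hat u(v)$ uses $\hat Q$ in place of $Q$.

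**Theorem 3 (LOO Pricing Errors)** *Under Assumptions 1 and 2, for each $s\ge1$ there is a random variable $\mathcal E_s\ge0$ with $E[\mathcal E_s^2]\lesssim\tau^2s/T$ and the following property. On $\Omega$, for all $v$ and all $w$ with at most $s$ nonzero entries,*
$$|\partial_w\hat u(v)-\partial_wu(v)|\le(1+|v|_1)\,\mathcal E_s\,\big(\|\pi(w)\|_\Sigma+\mathcal E_s|w|_1\big).\tag{1}$$
*Moreover, $\big\|\max_{i,j}|\hat Q_{ij}-Q_{ij}|\,1_\Omega\big\|_{L^2}\lesssim T^{-1/2}+\tau^2/T$.*

The leading error in (1) is proportional to the risk of the portfolio being priced. A long-short position in two similar funds is thus priced very accurately, which makes collinearity harmless.

**Corollary 4 (Aggregation Without Sample Splitting)** *The following hold on $\Omega$.*

*(a) Let $\hat w$ maximize $\hat u$ over a convex set $\mathcal C$, which may depend on the data. Then, for all $w\in\mathcal C$,*
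$$u(w)-u(\hat w)\le\tfrac32(1+|w|_1+|\hat w|_1)^2\,\mathcal E_L^2 .$$

*(b) Let $\hat w$ maximize $\hat u(w)+\sum_jw_j\hat u(e_j)$ over the simplex with vertices $e_j$. Then*
$$\max_ju(\pi_j)-u(\hat w)\le8\,\mathcal E_2^2 .$$

The criterion in (b) is the $Q$-aggregation of (Dai et al., 2012), applied to LOO returns. With light tails and up to logarithms, the regret is $1/T$ against the best fund. Against the best convex mixture it is $\min(L/T,T^{-1/2})$, by (a) and the last claim of Theorem 3. These are the rates of (Tsybakov, 2003) for funds fixed in advance. Here, each fund estimates $N$ weights from the same data.

## 5 Universal Shrinkage Out of Sample

### 5.1 The Ridge Ensemble

For a shrinkage function $f$, let $u(f)$ and $\hat u(f)$ be the true and LOO utilities of $\pi(f)=f(S)\bar F$. Fix $0<z_0\le z_1$ and let
$$\mathcal Z=\{z\in\mathbb C:\ z_0\le|z|\le z_1,\ \ |z+\lambda|\ge\sigma(|z|+\lambda)\text{ for all }\lambda\ge0\}.$$
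The last condition is equivalent to $\cos(\frac12\arg z)\ge\sigma$, so $\mathcal Z=[z_0,z_1]$ when $\sigma=1$. The *gross weight* $\|f\|_*$ is the least total variation of a complex measure $\nu$ such that
$$f(\lambda)=\operatorname{Re}\int_{\mathcal Z}\frac{d\nu(z)}{z+\lambda}.$$

**Theorem 5 (Shrinkage at the Parametric Rate)** *Suppose that Assumption 1 holds and that $z_0I$ satisfies Assumption 2. Take $M=2Ka\sigma^{-1}\log(Tz_1/z_0)$. There are an event $\Omega$ of probability at least $1-T^{-10}$ and a random variable $\mathcal R\ge0$ with*
$$E[\mathcal R]\le M^C\,T^{-1+2/q}$$
*such that the following holds on $\Omega$. If $\hat f$ maximizes $\hat u$ over any convex set $\mathcal C$ of shrinkage functions, then*
$$u(f)-u(\hat f)\le(1+\|f\|_*+\|\hat f\|_*)^2\,\mathcal R\qquad\text{for all }f\in\mathcal C.\tag{2}$$
*Moreover, $1_\Omega\sup_f|\hat u(f)-u(f)|/(1+\|f\|_*)^2$ has $L^2$ norm at most $M^CT^{-1/2}$.*

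The last statement answers the consistency question of (Kelly et al., 2024) under our assumptions. The bound (2) involves neither the number of assets nor the size of the grid.

When its weights sum to one, CUPSA has gross weight at most one. Under the trace normalization of (Kelly et al., 2024), its gross weight is at most $1+Nz_1/\operatorname{tr}S$. The theorem also covers mixtures of the soft PC cutoffs
$$\frac{\lambda^{k-1}}{\lambda^k+z^k}=\frac1k\sum_{\omega^k=-1}\frac1{\lambda-\omega z},\qquad z\in[z_0,z_1].$$
These have gross weight at most one for $\sigma=1/k$.

Some control of the gross weight is necessary. Take one asset returning $-1$ or $2$ with equal probability, and two distinct Ridge penalties. Unconstrained UPSA can make every LOO return equal to one, so it reports the maximal utility $1/2$. This forces $\hat f(S-1/T)\to-2$ and $\hat f(S-4/T)\to1$. The numerator of the rational function $\hat f$ is affine, so $\hat f(S)\to-3$. The position tends to $-3/2$, and the true utility tends to $-57/16$.

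Complex penalties give an OOS version of the universal approximation property.

**Corollary 6 (Out-of-Sample Universality)** *Fix $K$, $a$ and $B$, and suppose that $z_1/z_0\le T^B$. Let $\mathcal H$ contain all $f$ for which $(z_0+\lambda)f(\lambda)$ is bounded by $B$ and is $B$-Lipschitz in $\log(z_0+\lambda)$. There are an absolute constant $\delta>0$ and an explicit convex set of shrinkage functions whose LOO maximizer satisfies*
$$u(\hat f)\ge\sup_{f\in\mathcal H}u(f)-O_P(T^{-\delta})\qquad\text{on }\{\|S\|\le z_1\},$$
*uniformly over $N$ and over the markets of Theorem 5.*

### 5.2 Limits to Selection

(Kelly et al., 2024) also ask whether the degree of PC-sparsity that is best ex post can be found ex ante. In the spirit of (Kozak et al., 2020), let $\pi_{k,z}$ be the Ridge portfolio with penalty $z\ge0$ on the top $k$ sample PCs.

**Theorem 7 (Mixing Is Easier Than Selecting)** *Let $z_0=T^{-4}$, $z_1=T$ and $u^*=\max_{z_0\le z\le z_1}u(\pi_{N,z})$. There is $c_0>0$ such that the following hold for all large $T$.*

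*(a) For every portfolio rule $\hat\pi$, there is a market with one asset returning $\pm1$ in which*
$$P\big(u^*-u(\hat\pi)\ge c_0/T\big)\ge c_0 .$$

*(b) For every data-driven choice $(\hat k,\hat z)$, there is a Gaussian market with $N=\lfloor T/20000\rfloor$ in which*
$$P\big(u^*-u(\pi_{\hat k,\hat z})\ge c_0/\sqrt T\big)\ge c_0 .$$

Theorem 5 and Remark 1 apply to all these markets. In each of them, CUPSA over probability measures on $[z_0,z_1]$ attains at least $u^*-O_P(\log^CT/T)$. Its rate is therefore optimal up to logarithms, and no method of choosing a penalty and a number of PCs can match it.

## 6 Conclusions

High complexity limits what can be learned about the efficient portfolio, but it adds almost nothing to the cost of learning how to mix shrunk portfolios. LOO returns of penalized Markowitz funds can be used like new data, provided that gross weights are controlled. The proofs of the upper bounds are unchanged if the constant target $1$ is replaced by a response in $[-1,1]$, so they also cover stacked Ridge regression with a random design.

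The results have limits. We have not optimized the power of the logarithm, and the bounds are not numerically informative at $T=120$. We do not know whether the factor $T^{2/q}$ is necessary. Serial dependence and penalties below the floor are not covered.

## References

Bayle, A., L. Janson, and L. Mackey, "The relative instability of model comparison with cross-validation," arXiv:2508.04409, 2025.

Bellec, P. C. and D. Yang, "The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers," arXiv:1905.12517, 2019.

Breiman, L., "Stacked regressions," *Machine Learning*, 1996, 24, 49–64.

Chen, R. Y., A. Gittens, and J. A. Tropp, "The masked sample covariance estimator: an analysis using matrix concentration inequalities," *Information and Inference*, 2012, 1, 2–20.

Dai, D., P. Rigollet, and T. Zhang, "Deviation optimal learning using greedy Q-aggregation," *Annals of Statistics*, 2012, 40, 1878–1905.

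de la Peña, V. H., "Decoupling and Khintchine's inequalities for U-statistics," *Annals of Probability*, 1992, 20, 1877–1892.

Hastie, T., A. Montanari, S. Rosset, and R. J. Tibshirani, "Surprises in high-dimensional ridgeless least squares interpolation," *Annals of Statistics*, 2022, 50, 949–986.

Juditsky, A., P. Rigollet, and A. B. Tsybakov, "Learning by mirror averaging," *Annals of Statistics*, 2008, 36, 2183–2206.

Kelly, B., S. Malamud, M. Pourmohammadi, and F. Trojani, "Universal portfolio shrinkage," working paper, March 19, 2024.

Kozak, S., S. Nagel, and S. Santosh, "Shrinking the cross-section," *Journal of Financial Economics*, 2020, 135, 271–292.

Lu, T., G. J. Goodhill, and H. Hu, "Optimal spectral shrinkage via Krylov approximation," arXiv:2611.02122, 2026.

Mendelson, S., "Learning without concentration," *Journal of the ACM*, 2015, 62 (3).

O'Donnell, R. and Y. Zhao, "Polynomial bounds for decoupling, with applications," *Computational Complexity Conference*, 2016.

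Patil, P., Y. Wei, A. Rinaldo, and R. Tibshirani, "Uniform consistency of cross-validation estimators for high-dimensional ridge regression," *AISTATS*, 2021.

Peng, J., "Optimal rates for aggregation of affine estimators," arXiv:2609.07166, 2026.

Rad, K. R., W. Zhou, and A. Maleki, "Error bounds in estimating the out-of-sample prediction error using leave-one-out cross validation in high-dimensions," arXiv:2003.01770, 2020.

Talagrand, M., "Concentration of measure and isoperimetric inequalities in product spaces," *Publications Mathématiques de l'IHÉS*, 1995, 81, 73–205.

Tropp, J. A., "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, 2012, 12, 389–434.

Tsybakov, A. B., "Optimal rates of aggregation," *COLT*, 2003.

van der Laan, M. J., E. C. Polley, and A. E. Hubbard, "Super learner," *Statistical Applications in Genetics and Molecular Biology*, 2007, 6 (1).

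Wolpert, D. H., "Stacked generalization," *Neural Networks*, 1992, 5, 241–259.

## A Proofs

For a large absolute constant $C_0$, set
$$n=\lceil40\sigma^{-2}\log(LT)\rceil,\qquad d=\lceil C_0a^4n^3\rceil,\qquad b=64\,a\,n\,d .$$
All three are $\lesssim1$. Let $D_j=\Sigma+P_j$. A sample with second-moment matrix $\tilde S$, always with divisor $T$, is *regular* if
$$D_j/(4a)\preceq\tilde S+P_j\preceq bD_j\qquad\text{for all }j.$$
Let $\Omega$ be the event that the full sample and all $T$ LOO samples are regular. A prime denotes transposition without conjugation. Lemmas 3 and 4 and the published inequalities (I1)–(I4) are stated in Section A.1.

**Proof of Theorem 1.** Let $E_A$ integrate out $(X_i)_{i\in A}$. For $J\subset\{1,\dots,T\}$, define
$$H_J=\sum_{t\in J}E_{J\setminus\{t\}}\,\phi(X_t;X_{-t}).$$
Let $h(s)$ be the average of $H_J$ over a random set $J$ that contains each index independently with probability $s$.

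Consider a term $\phi_A$ of $\phi(X_t;X_{-t})$ that involves only $X_t$ and $(X_i)_{i\in A}$, where $t\notin A$ and $|A|\le k$. Its contribution to $h(s)$ is
$$s\prod_{i\in A}\big(1-s+sE_{\{i\}}\big)\,\phi_A .$$
Hence $h$ is a polynomial of degree at most $k+1$, and $\frac{dh}{ds}(0)=\sum_t\phi(X_t;X_{-t})$.

Put $\Gamma=2(k+1)^2$. By (I1), the Hahn–Banach theorem and the Riesz representation theorem, there is a deterministic signed measure $\nu$ on $[0,1]$, of total variation at most $\Gamma$, such that $\frac{dh}{ds}(0)=\int h\,d\nu$ for all polynomials of this degree. Since $\Phi$ is even and convex, Jensen's inequality gives
$$E\,\Phi\Big(\sum_t\phi(X_t;X_{-t})\Big)\le\sup_sE\,\Phi(\Gamma h(s))\le\max_JE\,\Phi(\Gamma H_J).$$

The empty set gives the minimum value $\Phi(0)$, so fix $J\ne\emptyset$. Let $\tilde X$ consist of $(X_i)_{i\notin J}$ and $|J|-1$ new draws. It is a sample of size $T-1$ that is independent of $(X_t)_{t\in J}$. By the symmetry of $\phi$,
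$$H_J=E\Big[\sum_{t\in J}\phi(X_t;\tilde X)+\sum_{t\notin J}\phi(X_t^\circ;\tilde X)\ \Big|\ X_1,\dots,X_T\Big],$$
where the second sum has conditional mean zero. The expression in brackets has the law of $\sum_t\phi(X_t^\circ;X_{-T})$. Jensen's inequality completes the proof. □

**Proof of Lemma 1.** Fix $j$ and $t$, and drop the index $j$. Put
$$A=D^{-1/2}(S_{-t}+P)D^{-1/2},\qquad J=D^{-1/2}PD^{-1/2},\qquad y=D^{-1/2}\bar F_{-t}.$$
Then $0\preceq J\preceq A$, $\|J\|\le1$, $|y|^2\le\|A\|$, and
$$D^{1/2}\zeta_{-t}=\big(I-(1-\omega)A^{-1}J\big)^{-1}A^{-1}y .$$

*Step 1: a series in $A^{-1}$.* Let $g=\cos(\vartheta/2)e^{-i\vartheta/2}$ and $\chi(x)=1-g+g(1-\omega)x$. Direct calculation gives
$$\chi(x)=\sin^2(\vartheta/2)-i(2x-1)\sin(\vartheta/2)\cos(\vartheta/2).$$
So $|\chi|^2\le1-\sigma^2$ on $[0,1]$, and both coefficients of $\chi$ have modulus at most one. The matrix $A^{-1/2}JA^{-1/2}$ is symmetric with spectrum in $[0,1]$. Therefore
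$$D^{1/2}\zeta_{-t}=g\sum_{l\ge0}\chi(A^{-1}J)^lA^{-1}y,\qquad\|\chi(A^{-1}J)^lA^{-1}\|\le\|A^{-1}\|(1-\sigma^2)^{l/2}.$$
On a regular sample, the terms with $l\ge n$ contribute at most $8a\sqrt b\,\sigma^{-2}T^{-20}$.

*Step 2: a polynomial for $A^{-1}$.* Let $\alpha=1/(4a)$, and let $\mathsf T_d$ be the Chebyshev polynomial. Define a polynomial $r$ of degree $d-1$ by
$$1-xr(x)=\mathsf T_d\Big(\frac{b+\alpha-2x}{b-\alpha}\Big)\Big/\mathsf T_d\Big(\frac{b+\alpha}{b-\alpha}\Big).$$
The denominator is at least $\frac12e^{2d\sqrt{\alpha/b}}$. Hence, on $[\alpha,b]$,
$$|r(x)-1/x|\le\epsilon_0:=8a\exp(-\sqrt{C_0}\,an/8).$$
On $[0,b]$ we have $|1-xr(x)|\le1$, so (I1) gives $|r|\le2d^2/b\le d$ there. The growth bound in (I1) then yields
$$|r(x)|\le d\,e^{2dx/b}=d\,e^{x/(32an)}\qquad\text{for all }x\ge0.\tag{3}$$

*Step 3: the approximation.* Let $p$ be the real or imaginary part, as appropriate, of
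$$D^{-1/2}g\sum_{l<n}\chi(r(A)J)^l\,r(A)\,y .$$
Both $A$ and $y$ have degree one in the observations. Thus $p$ is symmetric and has degree at most $nd$.

On a regular sample, every matrix factor in this sum and in the series of Step 1 has norm at most $6a$. By telescoping, replacing $A^{-1}$ with $r(A)$ costs at most $n^2(6a)^n\sqrt b\,\epsilon_0$ in $\|\cdot\|_j$. For large $C_0$, this and Step 1 prove the first claim.

On an arbitrary sample, (3) gives
$$\|p\|_j\le n(1+\|r(A)\|)^n\|A\|^{1/2}\le4\sqrt a\,n(2d)^ne^{\|A\|/(16a)}.$$
Since $\|A\|\le1+\|D^{-1/2}SD^{-1/2}\|$, Lemma 3 implies $E\|p\|_j^8\le d^{Cn}$, with $C$ independent of $C_0$. By Cauchy–Schwarz and Lemma 3,
$$E[\|p\|_j^41_{\Omega^c}]\le d^{Cn/2}e^{-nd/2}\le(LT)^{-10}$$
for large $C_0$. □

**Proof of Theorem 2.** Let $\tilde R(x;y)=(1,x'p_1(y),\dots,x'p_L(y))'$ and
$$\phi(x;y)=\tilde R(x;y)\tilde R(x;y)'-E\big[\tilde R(F;y)\tilde R(F;y)'\big].$$
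This function has degree at most $2nd$ in $y$. Theorem 1 with $\Phi=\Psi^2$ gives
$$\Big\|\Psi\Big(\frac1T\sum_t\phi(F_t;F_{-t})\Big)\Big\|_{L^2}\lesssim\Big\|\Psi\Big(\frac1T\sum_t\phi(F^\circ_t;F_{-T})\Big)\Big\|_{L^2}.\tag{4}$$

Assumption 2(b) implies $|F'x|\le\sqrt{aT}\|x\|_j$. By Lemmas 1 and 4, on $\Omega$ the two averages in (4) differ entrywise by at most $T^{-2}$ from $\hat Q-\frac1T\sum_tQ_{-t}$ and $\hat Q^\circ-Q_{-T}$, respectively. On $\Omega^c$, the entries of the second average are at most $2(1+aT\max_j\|p_j\|_j^2)$. By Lemma 1, this event contributes at most $T^{-2}$ to the right-hand norm.

It remains to replace $\frac1T\sum_tQ_{-t}$ by $Q$. With $\delta_{j,t}=\pi_j-\pi_{j,-t}$, we have for $i,j\ge1$
$$(Q-Q_{-t})_{0j}=\mu'\delta_{j,t},\qquad(Q-Q_{-t})_{ij}=\pi_i'\Sigma\delta_{j,t}+\delta_{i,t}'\Sigma\pi_j-\delta_{i,t}'\Sigma\delta_{j,t}.$$
On $\Omega$, Lemma 4 shows that $\|\pi_j\|_\Sigma$, $\|\sum_t\delta_{j,t}\|_\Sigma$ and $\sum_t\|\delta_{j,t}\|_\Sigma^2$ are all $\lesssim1$. Also $|\mu'x|\le\|x\|_\Sigma$. Hence every entry of $Q-\frac1T\sum_tQ_{-t}$ is $\lesssim1/T$ in absolute value. □

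**Proof of Lemma 2.** Draw $2T$ independent observations $F_t^0,F_t^1$. Each $\eta\in\{0,1\}^T$ selects a sample $F^\eta=(F_t^{\eta_t})_t$. A superscript $\eta$ marks the quantities fitted to it.

*Step 1: residuals.* Let $m(\eta)$ be the maximum of $|1-(F_t^i)'\zeta_j^\eta|$ over all $j$ and all $2T$ observations. Unselected observations are independent of $\zeta_j^\eta$. For selected observations, Lemma 4 bounds the residual by a multiple of the LOO residual. By Assumption 1, each residual restricted to $\{F^\eta\in\Omega\}$ has $L^q$ norm $\lesssim1$. So, for some $C_1\lesssim1$,
$$\big\|m(\eta)1\{F^\eta\in\Omega\}\big\|_{L^q}\le C_1\tau.\tag{5}$$
For $v\ge1$, let $\mathcal G=\{\eta:F^\eta\in\Omega,\ m(\eta)\le vC_1\tau\}$.

*Step 2: a one-sided Lipschitz bound.* Condition on the $2T$ observations, and suppose that
$$\frac1T\sum_{t,i}F_t^i(F_t^i)'\preceq2bD_j\qquad\text{for all }j.\tag{6}$$
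Take $\eta,\tilde\eta\in\mathcal G$, and let $I=\{t:\eta_t\ne\tilde\eta_t\}$ and $G_j=(S^\eta+\omega_jP_j)^{-1}$. Subtracting the two normal equations gives
$$\zeta_j^\eta-\zeta_j^{\tilde\eta}=\frac1TG_j\sum_{t\in I}\Big[F_t^{\eta_t}\big(1-(F_t^{\eta_t})'\zeta_j^{\tilde\eta}\big)-F_t^{\tilde\eta_t}\big(1-(F_t^{\tilde\eta_t})'\zeta_j^{\tilde\eta}\big)\Big].$$
Choose $y$ with $\|y\|_\Sigma\le1$ and $y'\Sigma\pi^\eta(w)=Z_w^\eta$. Then
$$Z_w^\eta-Z_w^{\tilde\eta}\le\sum_{t\in I}c_t,\qquad c_t=\frac{vC_1\tau}T\sum_j|w_j|\sum_{i=0,1}|y'\Sigma G_jF_t^i|.$$
The weights $c_t$ do not depend on $\tilde\eta$. Lemma 4 gives $\|G_j\Sigma y\|_j\le4a/\sigma$. Together with (6), this shows that $(\sum_tc_t^2)^{1/2}\le\ell:=C_2v\tau/\sqrt T$ for some $C_2\lesssim1$.

*Step 3: concentration.* Let $\eta$ be uniform on the cube, and let $\theta$ be a median of $Z_w^\eta$ on $\mathcal G$. By (I2) and Step 2, the probabilities of $\mathcal G\cap\{Z_w\le\theta\}$ and $\mathcal G\cap\{Z_w\ge\theta+\ell h\}$ have product at most $e^{-h^2/4}$. The second probability is at most the first, so it is at most $e^{-h^2/8}$. The lower tail is bounded in the same way.

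The complement $\bar\eta$ is also uniform. Unconditionally, $F^\eta$ and $F^{\bar\eta}$ are independent samples. If both lie in $\Omega$, then (6) holds. Take $h^2=8(x+4\log v)$. By (5) and a union bound,
$$P\Big(F^\eta,F^{\bar\eta}\in\Omega,\ \max_w|Z_w^\eta-Z_w^{\bar\eta}|>2\ell h\Big)\le2v^{-q}+4e^{x-h^2/8}\le6v^{-4}.$$
Since $\ell h\lesssim v^{3/2}\tau\sqrt{x/T}$, this tail is square integrable. Also $Z_w\lesssim1$ always, and $P(\Omega^c)\le T^{-10}$. Therefore
$$\big\|\max_w|Z_w^\eta-Z_w^{\bar\eta}|\big\|_{L^2}\lesssim\tau\sqrt{x/T}.$$
Integrating out the second sample proves the lemma. □

**Proof of Theorem 3.** Let $\mathcal W$ be a $T^{-2}$-net, in $\ell^1$, of the $s$-sparse vectors in the unit $\ell^1$ ball. We can take $\log|\mathcal W|\le s\log(3LT^2)\lesssim s$. Put
$$\epsilon=\tau\sqrt{s/T},\qquad\rho_w=EZ_w,\qquad\xi=\max_{w\in\mathcal W}|Z_w-\rho_w|+1_\Omega\max_j\|\pi_j-\pi_{j,-T}\|_\Sigma .$$
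Lemma 2, Lemma 4 and Assumption 1 give $\|\xi\|_{L^2}\lesssim\epsilon$. Identify $w$ with $(0,w')'$, and define
$$\Psi(A)=\max_{w\in\mathcal W}\frac\epsilon{\rho_w+\epsilon}\,|Aw|_\infty .$$
This seminorm is deterministic, and $\Psi(A)\le\max_{i,j}|A_{ij}|$.

Condition on a sample in $\Omega$. Then $\Psi(\hat Q^\circ-Q_{-T})$ is the largest absolute value among $(L+1)|\mathcal W|$ centered i.i.d. averages. By Assumption 1, each summand has standard deviation
$$\lesssim\frac{\epsilon\,\|\pi_{-T}(w)\|_\Sigma}{\rho_w+\epsilon}\le\epsilon+\xi .$$
The largest of the $LT$ new fund returns has $L^4$ norm $\lesssim\tau$, so the largest summand has $L^2$ norm $\lesssim\tau^2$. By (I3), and after averaging over the sample,
$$\|\Psi(\hat Q^\circ-Q_{-T})1_\Omega\|_{L^2}\lesssim\epsilon\sqrt{s/T}+\tau^2s/T\lesssim\epsilon^2 .$$

Theorem 2 now shows that $W=\Psi(\hat Q-Q)1_\Omega/\epsilon$ satisfies $\|W\|_{L^2}\lesssim\epsilon$. On $\Omega$, for $w\in\mathcal W$,
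$$|(\hat Q-Q)w|_\infty\le W\big(\|\pi(w)\|_\Sigma+\xi+\epsilon\big).$$
By Lemma 4, the entries of $\hat Q$ and $Q$ are $\lesssim1$ on $\Omega$. Moving to the nearest net point therefore changes $|(\hat Q-Q)w|_\infty$ and $\|\pi(w)\|_\Sigma$ by $\lesssim T^{-2}$. By homogeneity, (1) holds with $\mathcal E_s=W+\xi+M^C\epsilon$.

The last claim follows from Theorem 2 and (I3) with $\Psi(A)=\max_{i,j}|A_{ij}|$. □

**Proof of Corollary 4.** (a) Let $h=w-\hat w$, $Z=\|\pi(h)\|_\Sigma$ and $B=1+|w|_1+|\hat w|_1$. Optimality gives $\partial_h\hat u(\hat w)\le0$. By (1),
$$u(w)-u(\hat w)=\partial_hu(\hat w)-\tfrac12Z^2\le B\mathcal E_L(Z+B\mathcal E_L)-\tfrac12Z^2\le\tfrac32B^2\mathcal E_L^2 .$$

(b) Fix $k$, and let $Z_j=\|\pi_j-\pi_k\|_\Sigma$. The derivative of $u(w)+\sum_jw_ju(e_j)$ at $\hat w$ in the direction $e_k-\hat w$ is
$$\sum_j\hat w_j\Big[\partial_{e_k-e_j}u(\hat w)+\partial_{e_k-e_j}u\Big(\frac{e_j+e_k}2\Big)\Big]=2\big(u(e_k)-u(\hat w)\big)+\frac12\sum_j\hat w_jZ_j^2 .$$
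With $\hat u$ in place of $u$, the left side is nonpositive. By (1), it is therefore at most $\sum_j\hat w_j\,4\mathcal E_2(Z_j+2\mathcal E_2)$. Since $4\mathcal E_2Z_j-Z_j^2/2\le8\mathcal E_2^2$, the claim follows. □

**Proof of Theorem 5.** We reduce the continuum to a few funds. Cover $\mathcal Z$ by at most $C\sigma^{-2}\log(ez_1/z_0)$ discs, each with a center $o\in\mathcal Z$ and radius $\varrho=\sigma|o|/4$. Let $k=\lceil3\log T\rceil$. On each disc, take the nodes $x_l=o+\varrho\upsilon_l$, where $\upsilon_l$ runs over the $k$-th roots of unity.

The Lagrange polynomials for these nodes are
$$\Lambda_l(z)=\frac1k\sum_{m=0}^{k-1}\Big(\frac{z-o}{\varrho\upsilon_l}\Big)^m .$$
By Parseval's identity, $\sum_l|\Lambda_l(z)|^2\le1$ on the disc. For $\lambda\ge0$, the interpolation error is
$$\frac1{z+\lambda}-\sum_l\frac{\Lambda_l(z)}{x_l+\lambda}=\frac1{z+\lambda}\cdot\frac{(z-o)^k-\varrho^k}{(-\lambda-o)^k-\varrho^k}.$$
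Since $|\lambda+o|\ge4\varrho$, the last ratio has modulus at most $2/(4^k-1)\le4T^{-4}$.

The nodes satisfy $|x_l|\ge z_0/2$ and $|x_l+\lambda|\ge\frac\sigma2(|x_l|+\lambda)$. Take as funds the real and imaginary parts of $(S+x_lI)^{-1}\bar F$, together with the Ridge portfolio at $z_0$. They satisfy Definition 1 and Assumption 2 with $(\sigma/2,2a)$, and their number is $L\lesssim1$.

Let $f_j$ be their shrinkage functions. Integrating the interpolation formula against $\nu$ assigns to each $f$ a vector $w$ with
$$|w|_1\lesssim\|f\|_*,\qquad\sup_{\lambda\ge0}\,(z_0+\lambda)\Big|f(\lambda)-\sum_jw_jf_j(\lambda)\Big|\lesssim\|f\|_*T^{-4}.$$
Always $\bar F'(S+z_0I)^{-1}\bar F\le1$. So if $S+z_0I\succeq(\Sigma+z_0I)/(4a)$, every function $g$ satisfies
$$|(\Sigma+z_0I)^{1/2}g(S)\bar F|\le2\sqrt a\max_{\lambda\in\operatorname{spec}S}(z_0+\lambda)|g(\lambda)|.\tag{7}$$
On $\Omega$, this holds with $2a$ in place of $a$, for the full sample and all LOO samples.

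Thus replacing $f$ by $\sum_jw_jf_j$ changes the portfolio in $\|\cdot\|_\Sigma$, and every LOO return, by $\lesssim\|f\|_*T^{-3}$. The LOO returns themselves are $\lesssim\|f\|_*\sqrt T$. Consequently (1) holds for shrinkage functions, with $\|\cdot\|_*$ in place of $|\cdot|_1$ and $M^C(\mathcal E_L+T^{-1/2})$ in place of $\mathcal E_s$. The proof of Corollary 4(a) gives (2), because $\tau^2\lesssim T^{2/q}$. The final statement follows from the last claim of Theorem 3, since $q\ge4$. □

**Proof of Corollary 6.** For $f\in\mathcal H$, put $\varphi(x)=xf(x-z_0)$ for $x\ge z_0$, and $\varphi(x)=\varphi(z_0)$ for smaller $x$. For $\gamma\in(0,1]$, let
$$k_\gamma(s)=\frac{\sin\gamma}{2\cosh s-2\cos\gamma},\qquad k_*=\int_{\mathbb R}k_\gamma\ge1 .$$
Define
$$\tilde f(\lambda)=\frac1{k_*}\int_{z_0/e}^{e(z_0+z_1)}\varphi(x)\operatorname{Im}\frac1{z_0+\lambda-xe^{i\gamma}}\,\frac{dx}x .$$
The required convex set is $\{\tilde f:f\in\mathcal H\}$.

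With $y=z_0+\lambda$, the imaginary part in the integral equals $k_\gamma(\log(x/y))/y$. Also $\int|s|k_\gamma(s)\,ds\le C\gamma\log(e/\gamma)$. For $\lambda\le z_1$, the range of integration contains $\{|\log(x/y)|\le1\}$, so
$$(z_0+\lambda)|f(\lambda)-\tilde f(\lambda)|\le CB\gamma\log(e/\gamma).$$
Apply Lemma 3 to the single penalty $z_0I$, and then use (7). With probability tending to one, $|u(f)-u(\tilde f)|=O(\gamma\log(e/\gamma))$ uniformly over $\mathcal H$ whenever $\|S\|\le z_1$.

The penalties $z=z_0-xe^{i\gamma}$ satisfy $|z+\lambda|\ge\frac\gamma3(z_0+\lambda+x)$. So Theorem 5 applies with $\sigma=\gamma/3$, floor $\gamma z_0/3$, ceiling $7z_1$, and $3a/\gamma$ in place of $a$. Moreover, $\|\tilde f\|_*=O(\log T)$. The total regret is therefore
$$O_P\big(\gamma\log(e/\gamma)+(\gamma^{-1}\log T)^CT^{-1/2}\big).$$
Take $\gamma$ to be a sufficiently small negative power of $T$. □

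**Proof of Theorem 7.** (a) Let the asset have mean $\theta_\pm=\frac12\pm T^{-1/2}$. Then $u(\pi)=\frac12\theta^2-\frac12(\pi-\theta)^2$, and the Ridge portfolio is $\bar F/(1+z)$.

On the event $2\le\sqrt T(\bar F-\frac12)\le3$, some $z\in[z_0,z_1]$ attains $\pi=\theta$ for either sign. Any $\hat\pi$ then has regret at least $1/(2T)$ for one of the signs. Under $\theta=\frac12$, this event has probability bounded below, and on it both likelihood ratios are bounded below. The claim follows.

(b) Let $F=(T^{-3/2}(\theta+g_1),g_2,\dots,g_N)$, with independent standard normal $g_i$. Put
$$\beta=\frac{N-1}{T-N+1},\qquad\theta_0=\sqrt\beta,\qquad\theta_\pm=\theta_0\pm\frac h{\sqrt T},$$
where $h$ is a constant chosen below. Write $\pi=(T^{3/2}v,\pi_\perp)$. Then
$$1-2u_\theta(\pi)=\ell_\theta(v)+|\pi_\perp|^2,\qquad\ell_\theta(v)=(1-\theta v)^2+v^2 .$$
We first draw the sample under $\theta_0$. Let $x\in\mathbb R^T$ collect the values of $\theta_0+g_1$, and let $X$ be the matrix of the other returns. With probability tending to one, $X'X/T\succeq I/2$ and $|\bar F|\le1$.

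*Type I: $k<N$ or $z>1/T$.* By interlacing, the top $N-1$ eigenvalues of $S$ are at least $1/2$. So every retained eigenvalue satisfies $\lambda+z\ge1/T$. Since $\bar F'S^{-1}\bar F\le1$, we get $|\pi_{k,z}|^2\le T$. Hence $|v|\le1/T$ and $u_{\theta_\pm}(\pi_{k,z})\le1/T$. For $z=z_1$ we have $|\pi_{N,z}|\le1/T$, so this portfolio has $u_{\theta_\pm}\ge-1/T$.

*Type II: $k=N$ and $z\le1/T$.* The normal equations give
$$\pi_\perp=(X'X+TzI)^{-1}X'(\mathbf 1-vx).$$
For an independent standard normal $g\in\mathbb R^T$, the variable $|(X'X)^{-1}X'g|^2$ is a ratio of independent $\chi^2_{N-1}$ and $\chi^2_{T-N+2}$ variables. Apply rotation invariance and polarization on the plane spanned by $\mathbf 1$ and $x$. This gives, uniformly in $v$ and $z$,
$$|\pi_\perp|^2=\frac\beta T|\mathbf 1-vx|^2\big(1+O_P(T^{-1/2})\big)=\beta\,\ell_{\theta_0}(v)\big(1+O_P(T^{-1/2})\big).$$

At $\theta=\theta_0$, the function $\ell_\theta+\beta\ell_{\theta_0}$ has minimum $1$, attained at $v_0=\theta_0/(1+\theta_0^2)$. The derivative of this minimum in $\theta$ is $-2c_1$, where $c_1=\theta_0/(1+\theta_0^2)^2$ is bounded away from zero. Therefore, uniformly over type II portfolios,
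$$u_{\theta_-}\le-\big(c_1h+O_P(1)\big)/\sqrt T .$$

For $z=z_0$, eliminating $\pi_\perp$ gives $v=x'\Pi\mathbf 1/(x'\Pi x+1)$, where $\Pi=I-X(X'X+Tz_0I)^{-1}X'$. The matrix $\Pi$ is within $2z_0$ of a uniformly random projection of rank $T-N+1$ that is independent of $x$. So $v=v_0+O_P(T^{-1/2})$, and
$$u_{\theta_+}(\pi_{N,z_0})=\big(c_1h+O_P(1)\big)/\sqrt T .$$

The limiting bounds on the $O_P(1)$ terms do not depend on $h$. Fix $h$ large. With probability at least $3/4$, every type I portfolio then has regret at least $T^{-1/2}$ under $\theta_+$, and every type II portfolio has regret at least $T^{-1/2}$ under $\theta_-$.

The likelihood ratios of $\theta_\pm$ to $\theta_0$ are $\exp(\pm hg_*-h^2/2)$, with $g_*$ standard normal. With probability at least $3/4$, both exceed $e^{-2h-h^2/2}$. So the probabilities of a regret of at least $T^{-1/2}$ under $\theta_+$ and under $\theta_-$ sum to at least $\frac12e^{-2h-h^2/2}$. □

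### A.1 Auxiliary Lemmas

We use four published inequalities.

**(I1)** (Markov; Chebyshev.) If a real polynomial of degree at most $k$ is bounded by one on $[0,b]$, its derivative is bounded by $2k^2/b$ there. At $x\ge b$, the polynomial is bounded by $(4x/b)^k$.

**(I2)** (Talagrand, 1995.) For a product measure, $P(A)\,P(d_c(\cdot,A)\ge h)\le e^{-h^2/4}$. Here $d_c(\eta,A)=\sup_{|c|\le1}\inf_{\tilde\eta\in A}\sum_t|c_t|1\{\eta_t\ne\tilde\eta_t\}$.

**(I3)** For centered i.i.d. vectors $V_t\in\mathbb R^m$,
$$\Big\|\,\big|\textstyle\sum_tV_t\big|_\infty\Big\|_{L^2}\le C\sqrt{T\log(3m)}\,\max_i\|V_{1,i}\|_{L^2}+C\log(3m)\,\big\|\max_t|V_t|_\infty\big\|_{L^2}.$$
This is the diagonal case of Theorem A.1 of (Chen et al., 2012), after symmetrization.

**(I4)** (Tropp, 2012.) Independent matrices $0\preceq X_t\preceq I$ satisfy $E\operatorname{tr}\exp(\sum_tX_t)\le\operatorname{tr}\exp((e-1)\sum_tEX_t)$.

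**Lemma 3 (Conditioning)** *Let $H_j=D_j^{-1/2}SD_j^{-1/2}$. Then $Ee^{\|H_j\|/a}\le6T$, and $P(\Omega^c)\le e^{-nd}$.*

**Proof.** By Assumption 2(b), (I4) applies to the summands of $H_j/a$. The matrix $EH_j/a$ has norm at most one and trace at most $T$. Hence
$$E\operatorname{tr}(e^{H_j/a}-I)\le(e^{e-1}-1)T\le5T,$$
which proves the first claim. The upper regularity bound holds for all the samples if $\|H_j\|\le b-1$. This fails with probability at most $6Te^{-(b-1)/a}$.

For the lower bound we use a truncation argument in the style of (Mendelson, 2015). Let $\psi(s)=\min(s^2,\kappa)$, and consider all $x$ with $x'(\Sigma+aP_j)x=1$. Since $s^2-\psi(s)\le s^4/(4\kappa)$, we have $E\psi(x'F)\ge\|x\|_\Sigma^2-1/4$. The function $\psi$ is $2\sqrt\kappa$-Lipschitz. Symmetrization, contraction and Assumption 2(a) give
$$E\sup_x\Big[E\psi(x'F)-\frac1T\sum_t\psi(x'F_t)\Big]\le4\sqrt{\frac{\kappa\operatorname{tr}(\Sigma(\Sigma+aP_j)^{-1})}T}\le\frac18 .$$
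By the bounded differences inequality, the supremum exceeds $1/4$ with probability at most $e^{-T/(32\kappa^2)}$. Dropping one observation lowers the average by at most $\kappa/T\le1/4$.

Outside that event, $S_{-t}+aP_j\succeq(\Sigma+aP_j)/4$ for all $t$. Consequently $S+P_j\succeq S_{-t}+P_j\succeq D_j/(4a)$. A union bound over $j$, together with $T\ge M^C$, completes the proof. □

**Lemma 4 (Deleting One Observation)** *Fix $j$. On any regular sample,*
$$\big\|D_j^{1/2}(\tilde S+\omega_jP_j)^{-1}D_j^{1/2}\big\|\le4a/\sigma,$$
*and the fitted $\zeta_j$ satisfies $\|\zeta_j\|_j\lesssim1$. Let $\Delta_t=\zeta_j-\zeta_{j,-t}$, $r_t=1-F_t'\zeta_j$ and $\varepsilon_t=1-F_t'\zeta_{j,-t}$. On $\Omega$,*
$$|r_t|\lesssim|\varepsilon_t|,\qquad\sum_t|\varepsilon_t|^2\lesssim T,\qquad\|\Delta_t\|_j\lesssim\frac{|\varepsilon_t|}{\sqrt T},\qquad\Big\|\sum_t\Delta_t\Big\|_j\lesssim1 .$$

**Proof.** Let $G=(\tilde S+\omega_jP_j)^{-1}$. The Hermitian part of $e^{-i\vartheta_j/2}G^{-1}$ is $\cos(\vartheta_j/2)(\tilde S+P_j)$. So $\|(\tilde S+P_j)^{1/2}G(\tilde S+P_j)^{1/2}\|\le1/\sigma$. With regularity, this gives the first bound. It also gives, for any coefficients $y_t$ indexed by the sample,
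$$\Big\|G\,\frac1T\sum_ty_tF_t\Big\|_j\le\frac{2\sqrt a}\sigma\,\frac{|y|}{\sqrt T}.\tag{8}$$
Taking $y_t=1$ bounds $\zeta_j$.

Now let $G$ and $G_{-t}$ refer to the full and LOO samples. The normal equations give
$$\Delta_t=\tfrac1TGF_t\,\varepsilon_t=\tfrac1TG_{-t}F_t\,r_t .$$
Hence $r_t=\varepsilon_t(1-F_t'GF_t/T)$ and $\varepsilon_t=r_t(1+F_t'G_{-t}F_t/T)$. By Assumption 2(b) and the first bound, both multipliers are $\lesssim1$ in modulus. Moreover,
$$\frac1T\sum_t|r_t|^2\le2+2b\|\zeta_j\|_j^2\lesssim1 .$$
This proves the two claims about residuals. The two claims about $\Delta_t$ follow from (8). □
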